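# Strongly polynomial criss-cross algorithm for minimum cost flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Criss-cross algorithms move through bases that need not be primal or dual feasible, and they choose their pivots from the signs of the tableau. We give a deterministic criss-cross algorithm that solves a minimum cost flow problem with $n$ nodes and $m$ arcs from any basis, in $O(m^3\log m)$ pivots and strongly polynomial time. It reads only signs, but it has memory. The algorithm is also strongly polynomial for every linear program whose starting tableau matrix has entries $0,\pm1$. For a general integer matrix, which must then be given explicitly, the number of steps is polynomial in the encoding length of the matrix alone.

Combined with a labelling technique, the method gives a strongly polynomial primal network simplex algorithm whose entering rule reads only signs. In contrast, there are minimum cost flow problems and starting bases on which the primal and the dual monotonic build-up simplex algorithms are exponential under every index selection rule.

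**Keywords:** minimum cost flow problem; criss-cross algorithm; combinatorial pivot rule; MBU algorithm

## 1. Introduction

Network flow problems are the main class of linear programs for which polynomial pivot algorithms are known. Goldfarb and Hao [9] gave a strongly polynomial primal simplex algorithm for maximum flows. For minimum cost flows there are dual algorithms of Orlin, Plotkin and Tardos [14], and Orlin's primal algorithm with $O(nm^2\log n)$ pivots [13]. These minimum cost flow algorithms scale the supplies or the costs, so they depend on the magnitudes of the data.

Criss-cross algorithms belong to a different tradition. Terlaky's least-index rule [17] starts from any basis, makes no ratio test, and looks only at the signs of the tableau. It is finite, but exponential in the worst case [15]. Whether some criss-cross rule is polynomial is a long-standing question, see the survey [7].

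Fukuda and Terlaky [8] proved that a short sequence of criss-cross pivots always exists. Their construction starts from a solution of the problem. An algorithm that may compute with the data can therefore solve the problem first and pivot afterwards. The difficulty is to find a short sequence efficiently when only signs are available.

Illés and Molnár-Szipai [11] proved a strongly polynomial bound for another algorithm that visits infeasible bases, the primal monotonic build-up simplex algorithm (MBU SA) [2], on maximum flow problems. They asked whether criss-cross type algorithms admit a similar result, and whether such results extend to minimum cost flows.

We show that a criss-cross algorithm with memory solves minimum cost flow problems in strongly polynomial time, reading only signs. More generally, Tardos [16] solves a linear program in a number of steps that is polynomial in the encoding length of its constraint matrix. We obtain the same conclusion with a criss-cross algorithm that knows the matrix, but learns about the right-hand side and the objective only through the signs in the tableaux it visits (Theorem 1). For totally unimodular problems these signs also reveal the matrix.

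We also obtain a strongly polynomial primal network simplex algorithm that uses numerical values only in the ratio test (Theorem 2). We know of no earlier polynomial-time rule of either kind for minimum cost flows. For the MBU SA itself, started from an arbitrary feasible basis, no extension to minimum cost flows is possible (Proposition 1).

The algorithm guesses the data and follows a short pivot sequence for the guess. When an observed sign contradicts the guess, a cutting plane method revises it. Learning a vector from wrong signs in this way is an idea of Maass and Turán [12]. Replacing data by small data with the same signs is familiar from Frank and Tardos [6]. Optimization with hidden data has been studied in other oracle models in [3, 4]. In our setting a new sign can be obtained only by making a pivot that is legal for the true, possibly degenerate, problem.

Section 2 fixes the model and describes the algorithm. Section 3 treats the MBU SA. Section 4 proves the polynomial bounds, and Section 5 discusses what remains open.

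## 2. Preliminaries

We assume familiarity with the simplex method and its network version. Consider the problem

$$\min\ \mathbf c^T\mathbf x,\qquad A\mathbf x=\mathbf b,\qquad \mathbf x\ge \mathbf 0,$$

where $A\in\mathbb Z^{r\times N}$ has rank $r$ with $1\le r<N$, and $\mathbf b,\mathbf c$ are arbitrary real vectors. Let the positive integer $\Delta$ bound the absolute values of the subdeterminants of $A$. We take $\Delta=1$ for totally unimodular matrices. In general Hadamard's inequality gives a bound with $\log\Delta$ polynomial in the encoding length of $A$.

The tableau of a basis $B$ consists of

$$\bar A=A_B^{-1}A,\qquad \bar{\mathbf b}=A_B^{-1}\mathbf b,\qquad \bar{\mathbf c}=\mathbf c-\bar A^T\mathbf c_B .$$

Its rows are indexed by $B$, and its basic solution is denoted by $\mathbf x^B$. The basis is *terminal* in three cases:

- $\bar{\mathbf b}\ge\mathbf 0$ and $\bar{\mathbf c}\ge \mathbf 0$, so the basis is optimal;
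- $\bar b_q<0$ and row $q$ of $\bar A$ is nonnegative, so the problem is infeasible;
- $\bar c_p<0$ and column $p$ of $\bar A$ is nonpositive, so the dual problem is infeasible.

A pivot with $p$ entering and $q$ leaving is *admissible* if

$$\bar b_q<0\ \text{ and }\ \bar a_{qp}<0,\qquad\text{or}\qquad \bar c_p<0\ \text{ and }\ \bar a_{qp}>0 .$$

A criss-cross algorithm makes admissible pivots until it reaches a terminal basis [7].

Let $\sigma_j(B)\in\{-1,0,1\}$ be the sign of $\bar b_j$ if $j\in B$, and the sign of $\bar c_j$ otherwise. We call an algorithm *sign-only* if its only information about $\mathbf b$ and $\mathbf c$ consists of the vectors $\sigma(B)$ of the bases it has visited. It may use $A$, and it may keep information between pivots.

If the matrix $\bar A$ of the starting tableau has entries $0,\pm1$, it equals its own sign pattern and can be used in place of $A$. A sign-only algorithm then reads nothing but signs. This is always the case when $A$ is totally unimodular.

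A minimum cost flow problem is given by a connected directed graph with $n$ nodes and $m$ arcs, node supplies, arc costs, and finite bounds $l_e\le x_e\le u_e$. Its standard form has the variables $x_e-l_e$ and $u_e-x_e$.

This standard form is an uncapacitated problem on the *subdivided network*. There each arc $e=(v,w)$ becomes a node with demand $u_e-l_e$, and the two variables are the flows on new arcs $(v,e)$ and $(w,e)$. The supplies of the original nodes are adjusted accordingly. After one redundant equation is deleted, we have $r=n+m-1$, $N=2m$ and $\Delta=1$.

Our first tool applies to known data. It is a constructive form of the theorem of Fukuda and Terlaky [8]. We prove it because we need the bound in terms of $r$, for all three terminal cases.

**Lemma 1.** *Given $A$, rational $\mathbf b$ and $\mathbf c$, and any basis, one can compute in polynomial time a sequence of at most $2r$ admissible pivots that leads to a terminal basis.*

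**Proof:** Solve the problem by any polynomial algorithm. There are three possible outcomes.

*Case a: there is an optimum.* Let $\mathbf x$ be a basic optimal solution and $\mathbf s=\mathbf c-A^T\mathbf y$ an optimal dual slack vector. For the current basis $B$ put

$$I=\{q\in B: s_q>0\},\qquad J=\{p\notin B: x_p>0\}.$$

Initially $|I|+|J|\le 2r$. For $q\in B$ and $p\notin B$ we have

$$\bar b_q=x_q+\sum_{j\in J}\bar a_{qj}x_j,\qquad \bar c_p=s_p-\sum_{i\in I}\bar a_{ip}s_i. \tag{1}$$

In particular, $B$ is optimal if $I=J=\emptyset$. By complementarity, (1) also gives

$$\sum_{q\in I}s_q\bar b_q+\sum_{p\in J}x_p\bar c_p=0. \tag{2}$$

We show that $|I|+|J|$ can be decreased whenever $B$ is not optimal.

If $\bar b_q<0$ for some $q\in I$, then (1) gives $p\in J$ with $\bar a_{qp}<0$. If $\bar c_p<0$ for some $p\in J$, then (1) gives $q\in I$ with $\bar a_{qp}>0$. In both situations the pivot is admissible and shrinks both sets.

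Otherwise (2) shows that $\bar{\mathbf b}$ vanishes on $I$ and $\bar{\mathbf c}$ vanishes on $J$. Thus $\mathbf x^B$ is complementary to $\mathbf s$, and $\bar{\mathbf c}$ is complementary to $\mathbf x$.

If $\bar{\mathbf b}$ has a negative entry, move $\mathbf x$ towards $\mathbf x^B$ as far as nonnegativity allows. The new $\mathbf x$ is optimal, has the same set $J$, and satisfies $x_q=0$ for some $q$ with $\bar b_q<0$. By (1) there is $p\in J$ with $\bar a_{qp}<0$. This pivot shrinks $J$ and leaves $I$ unchanged.

If instead $\bar{\mathbf c}$ has a negative entry, move $\mathbf s$ towards $\bar{\mathbf c}$ in the same way. Then $s_p=0$ for some $p$ with $\bar c_p<0$, and (1) gives $q\in I$ with $\bar a_{qp}>0$. This pivot shrinks $I$ and leaves $J$ unchanged.

*Case b: the problem is infeasible.* Take $\mathbf s=A^T\mathbf y\ge\mathbf 0$ with $\mathbf y^T\mathbf b<0$, and define $I$ as before. Since $\sum_{q\in I}s_q\bar b_q=\mathbf y^T\mathbf b$, some $q\in I$ has $\bar b_q<0$. If row $q$ is nonnegative, the basis is terminal.

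Otherwise add to $\mathbf s$ the largest multiple of row $q$ that keeps it nonnegative. The result is again a certificate of infeasibility, and $s_p=0$ for some $p$ with $\bar a_{qp}<0$. This pivot shrinks $I$, so at most $r$ pivots are made.

*Case c: the problem is unbounded.* Take an extreme ray $\mathbf x\ge\mathbf 0$ with $A\mathbf x=\mathbf 0$ and $\mathbf c^T\mathbf x<0$. Then $|J|\le r+1$, and some $p\in J$ has $\bar c_p<0$. If column $p$ is nonpositive, the basis is terminal.

Otherwise add to $\mathbf x$ the largest multiple of the simplex direction of $p$ that keeps it nonnegative. The result still has negative cost, and $x_q=0$ for some $q$ with $\bar a_{qp}>0$. This pivot shrinks $J$. As $J$ never becomes empty, at most $r$ pivots are made.

In homogeneous coordinates, each update of $\mathbf x$ or $\mathbf s$ is a linear map whose coefficients are formed from tableau entries. Each of the at most $2r$ updates therefore adds only a polynomial amount to the encoding length. ■

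Put $D=r+N$ and regard the data as a vector $\mathbf z=(\mathbf b,\mathbf c)\in\mathbb R^D$. For a basis $B$, define $\mathbf f_{B,j}$ by the following identity in $\mathbf z$:

$$\mathbf f_{B,j}^T\mathbf z=\begin{cases}|\det A_B|\,\bar b_j& j\in B,\\ |\det A_B|\,\bar c_j& j\notin B.\end{cases}$$

By Cramer's rule, $\mathbf f_{B,j}$ is an integer vector with entries of absolute value at most $\Delta$. It can be computed from $A$, and $\sigma_j(B)$ is the sign of $\mathbf f_{B,j}^T\mathbf z$. With $\rho=1/(3D\Delta)$ we have, in the Euclidean norm,

$$\rho\,\|\mathbf f_{B,j}\|\le 1/3. \tag{3}$$

Our second tool is the method of Vaidya [18], which we use in the following form.

**Cutting plane method.** *Given $D$ and an integer $L\ge\log_2 D$, the method deterministically proposes points $\hat{\mathbf z}\in\mathbb Q^D$. After each proposal it receives a nonzero rational answer $\mathbf a$. Let $K$ be a ball of radius at least $2^{-L}$ that lies within distance $2^L$ of the origin. If every answer satisfies $\mathbf a^T\mathbf z'>\mathbf a^T\hat{\mathbf z}$ for all $\mathbf z'\in K$, then fewer than $\gamma DL$ answers can be given, where $\gamma$ is an absolute constant. The proposals have encoding length polynomial in $D$ and $L$, and the running time is polynomial.*

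The ellipsoid method [10] could be used instead, at the cost of a factor $D$ in our bounds.

We can now describe the algorithm. A *guess* is a rational vector $\tilde{\mathbf z}$ of data for the same matrix. It *agrees* at $B$ if $\mathbf f_{B,j}^T\tilde{\mathbf z}$ has sign $\sigma_j(B)$ for every $j$.

A *round* starts at the current basis and follows the sequence that Lemma 1 gives for the guess. Agreement is checked at every basis, including the first and the last, and the round ends at the first disagreement. No pivot is ever taken back. To handle degeneracy, the algorithm also keeps a subspace $W$ defined by zeros that it has observed.

**Algorithm 1** Sign-only criss-cross algorithm

1. Start from any basis. Set $W=\mathbb R^D$ and $L=\lceil\log_2(1/\rho)\rceil$, and start the cutting plane method.
2. If the method has halted or has received $\gamma DL$ answers, double $L$ and restart it. Take its next proposal $\hat{\mathbf z}$.
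3. Let $\tilde{\mathbf z}$ be the orthogonal projection of $\hat{\mathbf z}$ onto $W$. If $\|\tilde{\mathbf z}-\hat{\mathbf z}\|>\rho$, answer $\tilde{\mathbf z}-\hat{\mathbf z}$ and go to step 2.
4. Perform a round with the guess $\tilde{\mathbf z}$. If there is no disagreement, stop. Otherwise let $B$ be the current basis and $j$ an index whose sign was guessed wrongly.
5. If $\sigma_j(B)=0$, replace $W$ by $\{\mathbf z'\in W:\mathbf f_{B,j}^T\mathbf z'=0\}$ and go to step 3. Otherwise answer $\sigma_j(B)\mathbf f_{B,j}$ and go to step 2.

The true problem and the guess have the same matrix $\bar A$, and pivots are made only at bases where the remaining signs agree. Hence every pivot is admissible for the true problem. For the same reason, the algorithm can stop only at a basis that is terminal for the true problem.

## 3. Comparison with the monotonic build-up simplex algorithm

The primal MBU SA starts from a feasible basis and selects a *driving variable* $p^*$ with $\bar c_{p^*}<0$. The leaving variable $q$ is found by a primal ratio test in column $p^*$. A dual ratio test in row $q$, over the dual feasible variables, gives a candidate $p$.

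If $p$ exists and $\bar c_p/|\bar a_{qp}|<|\bar c_{p^*}|/\bar a_{qp^*}$, then $p$ enters and the step is repeated. Otherwise $p^*$ enters. Dual feasible variables remain dual feasible, and primal feasibility holds again when $p^*$ enters [2]. The dual MBU SA is the same algorithm applied to the dual problem.

An index selection rule can only choose the driving variable and break ties. For maximum flows the ties give enough freedom to obtain a polynomial bound [11]. For general costs they do not. This follows by reading the algorithm as a parametric method and applying it to Zadeh's network [19], in the form used by Disser and Skutella [5].

**Proposition 1.** *For every $k\ge1$ there is a minimum cost flow problem with $2k+2$ nodes and $4k+2$ arcs, and a starting basis, on which the primal MBU SA makes at least $2^k$ pivots under every index selection rule. The same holds for the dual MBU SA with $2^k-1$ pivots.*

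**Proof:** Suppose that $p^*$ is the only dual infeasible variable of the starting basis. Let $F(\theta)$ be the optimal value when $x_{p^*}$ is fixed at $\theta$. Put $\theta_0=0$, and let $\theta_i$ be the minimum ratio in the $i$th primal ratio test.

We claim that the $i$th basis is primal feasible for the fixed problem whenever $\theta\in[\theta_{i-1},\theta_i]$. If it is feasible at $\theta_{i-1}$, then $\theta_i$ is the largest value at which it is feasible. At $\theta_i$ the leaving variable is zero, so the next basis is feasible there. The claim follows by induction.

All variables other than $p^*$ are dual feasible, so $F$ is linear on each of these intervals. The last $\theta_i$ minimizes $F$. Hence the number of pivots is at least the number of linear pieces of $F$ between $0$ and its first minimizer.

Let $G_0$ be a single arc $(s_0,t_0)$ of capacity $1$ and cost $0$. Obtain $G_i$ from $G_{i-1}$ by adding two nodes $s_i,t_i$ and four arcs of capacity $2^{i-1}$:

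- $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$, of cost $0$;
- $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$, of cost $2^i-1$.

Let $\varphi_i(\theta)$ be the minimum cost of sending $\theta\in[0,2^i]$ units from $s_i$ to $t_i$. We show by induction that $\varphi_i$ has slope $2j$ on $[j,j+1]$. This is clear for $i=0$.

The amount $\eta$ sent through $G_{i-1}$ can be any number in $[0,\min\{\theta,2^i-\theta\}]$. The resulting cost is

$$\varphi_{i-1}(\eta)+(2^i-1)(\theta-\eta).$$

The slopes of $\varphi_{i-1}$ are at most $2^i-2$, so the largest $\eta$ is best. For $j<2^{i-1}$ the slope of $\varphi_i$ is therefore that of $\varphi_{i-1}$. For $j\ge2^{i-1}$ it is $-2(2^i-j-1)+2(2^i-1)=2j$.

For the primal algorithm, add to $G_k$ an arc $(t_k,s_k)$ of capacity $2^k$ and cost $-2^{k+1}$. Start from the zero circulation, with the path of zero cost arcs as the spanning tree. Only the new arc is dual infeasible. The function $F(\theta)=\varphi_k(\theta)-2^{k+1}\theta$ has $2^k$ strictly decreasing pieces.

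For the dual algorithm, give $(t_k,s_k)$ cost $0$ and both bounds equal to $2^k$. Let it replace $(s_0,t_0)$ in the tree. This basis is dual feasible, and only the lower bound of the new arc is violated. Fixing the corresponding dual slack at $\lambda$ gives the dual optimal value

$$\min_{0\le\theta\le2^k}\ \bigl(\varphi_k(\theta)+\lambda(2^k-\theta)\bigr).$$

It has slope $2^k-j>0$ on $[2j-2,2j]$ for $j=1,\dots,2^k-1$. The first part of the proof, applied to the dual problem, gives the bound. ■

The MBU SA has to visit every piece of this value function. Algorithm 1 is not tied to any parametric path, and we will measure its progress by what it has learned about the data.

## 4. Proving strong polynomiality

A round has at most $2r$ pivots, so we need to bound the number of rounds. We first replace the data, in the analysis only, by a vector of bounded size with the same signs ("small data lemma"). We then show that every answer separates the proposal from a fixed ball around this vector ("separation lemma").

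Throughout this section let $\Lambda=N\log(N\Delta)$. If $\mathbf b$ and $\mathbf c$ are integral with entries of absolute value at most $U$, where $U\ge1$, we may instead take

$$\Lambda=\min\{N\log(N\Delta),\ \log(N\Delta U)\}.$$

The algorithm does not need to know $U$.

**Lemma 2 (Small data lemma).** *There is a vector $\mathbf z^\circ$ with $\|\mathbf z^\circ\|\le 2^{O(\Lambda)}$ such that, for all $B$ and $j$, the number $\mathbf f_{B,j}^T\mathbf z^\circ$ has sign $\sigma_j(B)$ and is either zero or at least $1$ in absolute value.*

**Proof:** For every $B$ and $j$, impose on $\mathbf z'$ the condition $\mathbf f_{B,j}^T\mathbf z'\ge1$, $=0$ or $\le-1$, according to $\sigma_j(B)$. This system is finite, and a large multiple of $\mathbf z$ satisfies it.

A minimal face of the solution set contains a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. By Cramer's rule, the coordinates of this point are at most $(D\Delta)^D$ in absolute value. Since $D\le2N$, this gives the first bound. For integral data, $\mathbf z$ itself satisfies the system, which gives the second. ■

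Let $K$ be the ball of radius $\rho$ around $\mathbf z^\circ$.

**Lemma 3 (Separation lemma).** *Every answer $\mathbf a$ that Algorithm 1 gives to a proposal $\hat{\mathbf z}$ satisfies $\mathbf a^T\mathbf z'>\mathbf a^T\hat{\mathbf z}$ for all $\mathbf z'\in K$.*

**Proof:** Every equation added in step 5 holds at $\mathbf z^\circ$, so $\mathbf z^\circ\in W$ throughout.

An answer $\mathbf a=\tilde{\mathbf z}-\hat{\mathbf z}$ given in step 3 is orthogonal to $W$, and $\|\mathbf a\|>\rho$. For $\mathbf z'\in K$ we get

$$\mathbf a^T\mathbf z'\ge-\rho\|\mathbf a\|>-\|\mathbf a\|^2=\mathbf a^T\hat{\mathbf z}.$$

An answer $\mathbf a=\sigma_j(B)\mathbf f_{B,j}$ given in step 5 satisfies $\mathbf a^T\mathbf z^\circ\ge1$ by Lemma 2. It also satisfies $\mathbf a^T\tilde{\mathbf z}\le0$, because the sign was guessed wrongly. Since $\|\hat{\mathbf z}-\tilde{\mathbf z}\|\le\rho$, inequality (3) gives

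$$\mathbf a^T\hat{\mathbf z}\le \tfrac13<\tfrac23\le\mathbf a^T\mathbf z'\qquad\text{for all }\mathbf z'\in K. \qquad ■$$

**Lemma 4 (Main lemma).** *Algorithm 1 stops after $O(N\Lambda)$ proposals and $O(N\Lambda)$ rounds.*

**Proof:** When step 5 changes $W$, the new equation is violated by $\tilde{\mathbf z}\in W$, so the dimension of $W$ drops. This happens at most $D$ times. Every other round either stops the algorithm or answers a proposal.

We always have $\rho\ge2^{-L}$. Consider the first value of $L$ in the doubling sequence for which $K$ lies within distance $2^L$ of the origin. By the small data lemma, this value is $O(\Lambda)$.

With this $L$, the separation lemma shows that fewer than $\gamma DL$ answers can be given. So the algorithm stops during this run of the cutting plane method at the latest. The values of $L$ grow geometrically, hence there are $O(D\Lambda)$ proposals in total. ■

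**Theorem 1.** *Let $A$ be an integer matrix and let $\mathbf b,\mathbf c$ be arbitrary real vectors. Given $A$ and $\Delta$, Algorithm 1 is sign-only and reaches a terminal basis from any starting basis in $O(rN\Lambda)$ admissible pivots. In particular it makes $O(rN^2\log(N\Delta))$ pivots. The pivots are chosen in time polynomial in $N$ and $\log\Delta$.*

**Proof:** The pivot bound follows from Lemmas 1 and 4. The subspace $W$ is defined by at most $D$ equations with integer coefficients bounded by $\Delta$. The proposals have polynomial encoding length, and hence so do their projections and the answers. Each use of Lemma 1 therefore takes time polynomial in $N$ and $\log\Delta$. ■

Producing $\sigma(B)$ takes polynomially many arithmetic operations on $\mathbf b$ and $\mathbf c$, and on rational input the numbers keep polynomial length. Theorem 1 thus has the following consequence.

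**Corollary 1.** *For the following problems Algorithm 1 reads nothing but the signs of the tableaux and runs in strongly polynomial time.*

| Problem | Pivots, arbitrary data | Pivots, integer data bounded by $U$ |
|---|---|---|
| Minimum cost flow | $O(m^3\log m)$ | $O(m^2\log(mU))$ |
| Uncapacitated minimum cost flow | $O(nm^2\log m)$ | $O(nm\log(mU))$ |
| Totally unimodular matrix | $O(rN^2\log N)$ | $O(rN\log(NU))$ |
| Starting tableau matrix with entries $0,\pm1$ | $O(r^2N^2\log N)$ | $O(rN(r\log N+\log U))$ |

In the last row we use $\Delta=r!$, and $U$ refers to the data of the starting tableau.

We now turn to the primal network simplex algorithm. Here the rule names an entering variable $p$ with $\bar c_p<0$, together with a preferred leaving variable. The ordinary ratio test selects the preferred variable if it attains the minimum ratio, and any minimizer otherwise. The rule itself sees only the bases and their sign vectors.

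Lemmas 2–4 do not depend on which pivot sequence a round follows. So we need a replacement for Lemma 1 that uses simplex pivots on known data. We obtain it by combining the labels of [9, 11] with a form of Orlin's premultipliers [13].

Consider the subdivided network with known rational supplies and costs, and a feasible spanning tree $T^1$. This network has no directed cycle, so an optimum exists. We make two preparations.

First, scale the supplies to integers. Then add $2^{-j}$ to the flow on the $j$th arc of $T^1$, changing the supplies accordingly. The net supply $b(X)$ of every nonempty proper node set $X$ changes by a nonzero amount of absolute value less than $1$. A tree that is feasible after this perturbation therefore has positive flows, and it was also feasible before. Simplex pivots for the perturbed problem are thus simplex pivots for the original one, and we work with the perturbed supplies.

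Second, compute an optimal tree $T^*$ and replace the costs by their reduced costs with respect to $T^*$. Now all costs are nonnegative, and they vanish on $T^*$. Scale them so that every positive cost exceeds $2n$.

Let $T^i$ be the tree before pivot $i$, and let $Q^i$ be the set of heads of its arcs of positive cost. If $Q^i$ is empty, then $T^i$ is optimal. Otherwise call a path *usable* if each of its steps either follows an arc of $T^*$ forwards, or follows a zero cost arc of $T^i$ in either direction. The *label* $d^i(v)$ is the number of arcs on a shortest usable path from $v$ to $Q^i$.

**Algorithm 2** Labelled primal simplex pivots for known data

While $Q^i\ne\emptyset$:

1. Compute the potentials $y^i$ with $y^i(v)-y^i(w)=c_{vw}$ for all $(v,w)\in T^i$. Choose the additive constant so that $y^i\le d^i$, with equality at some node $g^i$.
2. Take a shortest usable path from $g^i$ to $Q^i$, and let $h^i$ be its second node.
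3. Perform a primal simplex pivot with $(g^i,h^i)$ entering.

**Lemma 5 (Label lemma).** *The labels are at most $2n$ and never decrease. The arc $(g^i,h^i)$ belongs to $T^*\setminus T^i$ and has negative reduced cost.*

**Proof:** Let $X$ be the set of nodes reachable from a node $v$ by usable paths, and suppose that $X\cap Q^i=\emptyset$. No arc of $T^*$ leaves $X$, so $b(X)\le0$. Every arc of $T^i$ between $X$ and its complement has positive cost, so its head is outside $X$. There is at least one such arc, hence $b(X)>0$, a contradiction.

The labels are therefore finite. Every arc of the subdivided network meets one of the $n$ original nodes, so a path has at most $2n$ arcs.

If $g^i$ were in $Q^i$, then $y^i(g^i)=0$. The tail of a positive cost tree arc into $g^i$ would then have potential above $2n$, contradicting $y^i\le d^i$. So $h^i$ exists, and

$$y^i(h^i)\le d^i(h^i)=d^i(g^i)-1<y^i(g^i).$$

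The ends of a zero cost tree arc have equal potentials. The first step of the path therefore follows a nonbasic arc $(g^i,h^i)\in T^*$. Its reduced cost is $y^i(h^i)-y^i(g^i)<0$.

The entering arc has cost zero, so $Q^{i+1}\subseteq Q^i$. The only new usable step goes from $h^i$ to $g^i$, which has a larger label. Hence $d^{i+1}\ge d^i$. ■

Define $\pi^i(v)=\max_{j\le i}y^j(v)$. Since the labels never decrease, we have $y^i\le\pi^i\le d^i$, with equality at $g^i$.

**Lemma 6 (Path lemma).** *The function $\pi^i-y^i$ is nonincreasing along every path of $T^i$ that leads to $g^i$.*

**Proof:** For $i=1$ the function is zero. Assume the statement for $i$. Let $R$ be the component containing $h^i$ after the leaving arc is deleted from $T^i$, and let $v'$ be the end of the leaving arc in $R$.

We first show that $\psi=\pi^i-y^{i+1}$ is nonincreasing along the paths of $T^{i+1}$ that lead to $v'$. The difference $y^{i+1}-y^i$ is constant on $R$ and constant on its complement. Within either part, these paths follow the old direction towards $g^i$, so the induction hypothesis applies. For the one remaining step, from $g^i$ to $h^i$, we have

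$$\psi(g^i)-\psi(h^i)=\pi^i(g^i)-\pi^i(h^i)\ge d^i(g^i)-d^i(h^i)=1 .$$

The function $\pi^{i+1}-y^{i+1}=\max\{\psi,0\}$ is then also nonincreasing towards $v'$. It vanishes at $g^{i+1}$, and hence on the whole tree path from $g^{i+1}$ to $v'$. Moving the destination from $v'$ to $g^{i+1}$ reverses only the steps on this path, so the statement holds for $i+1$. ■

**Lemma 7 (Counting lemma).** *Algorithm 2 reaches an optimal basis in at most $2n(n+m-1)$ pivots.*

**Proof:** Suppose that $(v,w)$ enters at pivot $i$ and next leaves at pivot $j$. Pivot $j$ sends flow along the tree path from $h^j$ to $g^j$. This path traverses the leaving arc backwards, so it passes from $w$ to $v$. As $y^j(v)=y^j(w)$, the path lemma gives $\pi^j(w)\ge\pi^j(v)$. Therefore

$$d^j(w)\ge\pi^j(w)\ge\pi^j(v)\ge y^i(v)=d^i(w)+1 .$$

The label of the head of an arc thus increases between any two entries of that arc. At an entry this label lies in $\{0,\dots,2n-1\}$, so each arc enters at most $2n$ times. Only the $n+m-1$ arcs of $T^*$ ever enter. ■

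**Theorem 2.** *There is a deterministic sign-only pivot rule with which the primal network simplex algorithm solves a minimum cost flow problem, from any feasible basis, in $O(nm^3\log m)$ pivots and strongly polynomial time. For integer data bounded by $U$ it makes $O(nm^2\log(mU))$ pivots.*

**Proof:** Run Algorithm 1 with the following rounds. If the guess agrees at the current basis, then this basis is feasible for the guess. Compute the sequence of Algorithm 2 for the guess, which takes polynomial time. While the signs agree, name the entering variable $p$ and the leaving variable $q$ of its next pivot. Agreement ensures that $\bar c_p<0$ in the true problem.

Suppose that the true ratio test selects a variable $q'\ne q$. Then $q$ does not attain the true minimum ratio, so its true value at the new basis is positive. For the guess, $q$ does attain the minimum ratio, so its guessed value at the new basis is nonpositive. The round therefore ends with a disagreement.

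Every round thus ends at an optimal basis or at a disagreement, and Lemma 4 applies unchanged. There are $O(m\Lambda)$ rounds, and by Lemma 7 each has $O(nm)$ pivots. ■

## 5. Conclusions and further directions

Minimum cost flow problems can be solved in strongly polynomial time by a criss-cross algorithm, and by a primal simplex algorithm, whose pivot rules read only signs. This answers the criss-cross question of [11] for rules with memory, and the answer extends to all totally unimodular problems. The MBU SA has no polynomial variant for minimum cost flows that works from every feasible starting basis.

Our rules solve auxiliary problems on guessed data, and we do not propose them as practical methods. We do not know whether a rule that sees only the current tableau can be polynomial for minimum cost flows. The proof also uses that the signs come from real numbers, so it does not apply to oriented matroid programs.

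For general linear programs the algorithm must be given the constraint matrix, and its running time depends on the encoding length of that matrix. We have not removed these restrictions. In the simplex setting, a strongly polynomial rule for all linear programs that uses only signs of minors would also solve mean payoff games in strongly polynomial time [1].

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Combinatorial simplex algorithms can solve mean payoff games. *SIAM Journal on Optimization*, 24(4):2096–2117, 2014.

[2] K. M. Anstreicher and T. Terlaky. A monotonic build-up simplex algorithm for linear programming. *Operations Research*, 42:556–561, 1994.

[3] X. Bei, N. Chen, and S. Zhang. Solving linear programming with constraints unknown. arXiv:1304.1247, 2013.

[4] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

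[5] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

[6] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[7] K. Fukuda and T. Terlaky. Criss-cross methods: a fresh view on pivot algorithms. *Mathematical Programming*, 79:369–395, 1997.

[8] K. Fukuda and T. Terlaky. On the existence of a short admissible pivot sequence for feasibility and linear optimization problems. *Pure Mathematics and Applications*, 10(4):431–447, 2000.

[9] D. Goldfarb and J. Hao. A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time. *Mathematical Programming*, 47:353–365, 1990.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 2nd edition, 1993.

[11] T. Illés and R. Molnár-Szipai. Strongly polynomial primal monotonic build-up simplex algorithm for maximal flow problems. *Discrete Applied Mathematics*, 214:201–210, 2016.

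[12] W. Maass and Gy. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1, pages 381–414. MIT Press, 1994.

[13] J. B. Orlin. A polynomial time primal network simplex algorithm for minimum cost flows. *Mathematical Programming*, 78:109–129, 1997.

[14] J. B. Orlin, S. A. Plotkin, and É. Tardos. Polynomial dual network simplex algorithms. *Mathematical Programming*, 60:255–276, 1993.

[15] C. Roos. An exponential example for Terlaky's pivoting rule for the criss-cross simplex method. *Mathematical Programming*, 46:79–84, 1990.

[16] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[17] T. Terlaky. A convergent criss-cross method. *Optimization*, 16:683–690, 1985.

[18] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

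[19] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
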